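# The Exact Exponent of Learning via Gaussian Surface Area

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C_S$ be the class of subsets of $\mathbb R^n$ whose Gaussian surface area is at most $S$. Klivans, O'Donnell and Servedio learned this class agnostically in time $n^{O(S^2/\epsilon^4)}$, and proved a lower bound of $2^{\Omega(S^2)}$ that allows membership queries. Pesenti, Slot and Wiedmer recently lowered the exponent to $O(S^2\log(1/\epsilon)/\epsilon^2)$.

We determine the exponent exactly. A one-dimensional variational problem defines thresholds $\frac12=R_0(S)\ge R_1(S)\ge\cdots$. For fixed $S$ and $\epsilon$ with $R_{k+1}(S)<\epsilon<R_k(S)$, learning $\mathcal C_S$ takes $\Theta(n^k)$ labels. This holds with or without agnostic noise, and with or without membership queries. With queries, time $O(n^{k+1})$ suffices. We also show the following.

- As $\epsilon\to0$, the exponent is $k=(\frac\pi2+o(1))S^2/\epsilon^2$.
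- Beating random guessing by a small constant takes $\Theta(n^{\lfloor2\pi S^2\rfloor})$ examples.
- When $S$ and $\epsilon$ vary with $n$, the time and sample complexity of noise-free learning are $\binom{n+D}{D}^{\Theta(1)}$, where $D=\lfloor S^2/\epsilon^2\rfloor$.

All of the lower bounds are unconditional.

## 1 Introduction

**1.1 Motivation: How precisely does surface area determine the cost of learning?** Write $\mathrm{vol}$ for standard Gaussian measure and $A_\delta=\{x:\mathrm{dist}(x,A)\le\delta\}$. The Gaussian surface area of a Borel set $A\subseteq\mathbb R^n$ is
$$\Gamma(A)=\liminf_{\delta\to0}\frac{\mathrm{vol}(A_\delta\setminus A)}{\delta},$$
and $\mathcal C_S=\{A:\Gamma(A)\le S\}$.

The main theorem of Klivans, O'Donnell and Servedio [KOS08] has two halves. The first is that $\mathcal C_S$ is learnable under the Gaussian distribution in time $n^{O(S^2/\epsilon^2)}$ without noise, and $n^{O(S^2/\epsilon^4)}$ agnostically. The second is that $2^{\Omega(S^2)}$ examples or membership queries are necessary when $\epsilon$ is a small constant and $\sqrt{\log n}\lesssim S\lesssim n^{1/4}$.

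For fixed $S$ and $\epsilon$ the cost of learning is therefore polynomial in $n$. This paper finds the degree of that polynomial, which requires improving both halves.

**1.2 The thresholds.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $U=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function, with $U(0)=U(1)=0$. Expectations over Euclidean space are always Gaussian.

**Definition 1.** *For $\lambda\ge0$ and a Lipschitz function $u:\mathbb R^m\to[0,1]$, let*
$$B_\lambda(u)=\mathbf E\sqrt{\lambda\,U(u)^2+|\nabla u|^2}.$$
*For $S>0$ and an integer $d\ge0$, let*
$$R_d(S)=\sup\big\{\mathbf E[u]\ :\ u:\mathbb R\to[0,\tfrac12]\text{ is Lipschitz and }B_d(u)\le S\big\}.$$

The sequence $R_d(S)$ starts at $\frac12$, is nonincreasing in $d$, and tends to $0$ (see Lemma 7).

To interpret it, imagine a standard Gaussian variable $\zeta(x)$ whose gradient has length $\sqrt d$ and which the learner cannot identify. The set $\{x:\Phi(\zeta(x))\le u(x_1)\}$ has surface area $B_d(u)$, and a learner who knows only $u$ errs with probability $\mathbf E[u]$. We will see that no other kind of set is harder to learn.

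**1.3 Our main results.** The learning models are defined in Section 2.2.

**Theorem 2.** *Fix $S>0$, $0<\epsilon<\frac12$ and an integer $k\ge0$. The implied constants below depend only on these parameters.*

*(a) If $\epsilon>R_{k+1}(S)$, then $\mathcal C_S$ is agnostically learnable to accuracy $\epsilon$ from $O(n^k)$ random examples.*

*(b) If $\epsilon>R_{k+1}(S)$, then $\mathcal C_S$ is agnostically learnable to accuracy $\epsilon$ in time $O(n^{k+1})$, using $O(n^k)$ nonadaptive membership queries.*

*(c) If $\epsilon<R_k(S)$, then learning $\mathcal C_S$ to accuracy $\epsilon$ requires $\Omega(n^k)$ labels, even with adaptive membership queries and no noise.*

Thus the learning curve of $\mathcal C_S$ is a staircase. Given any number $m$ of labels with $n^k\ll m\ll n^{k+1}$, the best accuracy that can be guaranteed converges to $R_{k+1}(S)$. Estimating the thresholds gives two explicit consequences.

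**Corollary 3.** *Fix $S>0$ and $0<\epsilon<\frac12$. Then $\mathcal C_S$ is agnostically learnable from $O(n^{\pi S^2/(2\epsilon^2)})$ examples, and with queries in time $O(n^{1+\pi S^2/(2\epsilon^2)})$. Conversely, $\Omega(n^d)$ labels are necessary for every nonnegative integer*
$$d<\frac{\pi}{2\epsilon^2}\Big(S-\tfrac12U(2\epsilon)\Big)_+^2 .$$

The ratio of the upper and lower exponents tends to $1$ as $\epsilon\to0$, and also as $S\to\infty$.

**Corollary 4.** *For every $S>0$ and every $\epsilon<\frac12$ close enough to $\frac12$, the sample complexity of learning $\mathcal C_S$ is $\Theta(n^{\lfloor2\pi S^2\rfloor})$.*

The following table compares the bounds for fixed $S$ and small fixed $\epsilon$.

| Quantity | Previous bound | This paper |
|---|---|---|
| Examples, agnostic | $n^{O(S^2\log(1/\epsilon)/\epsilon^2)}$ [PSW26] | $O(n^{\pi S^2/(2\epsilon^2)})$ |
| Time, agnostic with queries | $n^{O(S^2\log(1/\epsilon)/\epsilon^2)}$ [PSW26] | $O(n^{1+\pi S^2/(2\epsilon^2)})$ |
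| Unconditional lower bound | $2^{\Omega(S^2)}$, for $S$ growing with $n$ [KOS08] | $n^{(\pi/2-o(1))S^2/\epsilon^2}$ |

Our lower bound is non-asymptotic. It shows that the noise-free algorithm of [KOS08] is optimal up to a polynomial, however $S^2/\epsilon^2$ compares with $n$.

**Theorem 5.** *There is an absolute constant $n_0$ with the following property. Let $S\ge1$, $\epsilon\le\frac14$ and $D=\lfloor S^2/\epsilon^2\rfloor$, and suppose $n,D\ge n_0$. Then the number of labels and the time needed to learn $\mathcal C_S$ without noise, with or without membership queries, are both $\binom{n+D}{D}^{\Theta(1)}$. The implied constants are absolute.*

These results have three limitations.

- The constants in Theorem 2(a,b) come from a compactness argument and are not explicit. Those parts therefore say nothing when $S$ grows with $n$.
- The learner in part (a) minimizes empirical error, and we do not claim it is efficient. Whether its sample size is attainable in polynomial time without queries remains open.
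- Our hard sets, unlike those of [KOS08], need not be convex.

**1.4 Our techniques.** Known structure theorems say that a Gaussian polynomial of bounded degree behaves like a polynomial in independent Gaussian variables, each of which is itself a polynomial. Call the degree of such a variable its *weight*. A variable of weight $w$ has about $n^w$ parameters, and its gradient has length $\sqrt w$.

We show that a set of bounded surface area behaves like a set in these variables, with a weighted surface area bound. With $O(n^k)$ labels we can afford the variables of weight at most $k$. Applying Bobkov's inequality to the others shows that ignoring them costs error at most $R_{k+1}(S)$.

The query algorithm must also find the low-weight variables. We prove that the low-degree parts of a constant number of random restrictions of the label function generate all of those that matter. A fast Fourier transform estimates these parts in the time it takes to write down the queries.

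For the lower bound, we realize the variable $\zeta$ of Section 1.2 as a random spherical harmonic.

**1.5 Relationship with polynomial regression.** The upper bounds of [KOS08, PSW26] approximate the target by one low-degree polynomial and apply the regression algorithm of [KKMS08]. Our hypotheses are functions of a constant number of degree-$k$ polynomials. They have only a constant factor more parameters than one such polynomial. The gain is that their error is governed by an isoperimetric inequality whose sharp form is known.

**1.6 Comparison with previous work.** The best earlier upper bound we know is that of Pesenti, Slot and Wiedmer [PSW26]. Lower bounds with a comparable exponent were known for statistical query algorithms in the agnostic model [DKPZ21, HSSV22]. They do not bound sample complexity, and they do not cover membership queries.

The closest information-theoretic work is by Bizeul and Klartag [BK25], on regression of real-valued Lipschitz functions. They determine the exponent in the metric entropy of that class up to a constant factor, for $\epsilon>n^{-1/4}$. Our lower bound shares their idea of building hard functions from random polynomials. Staircases with steps at $n^k$ are known for kernel regression [GMMM21], where they describe one method rather than all learners.

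The decomposition of Gaussian polynomials is due to De and Servedio [DS14], and De, Mossel and Neeman [DMN17] applied it to noise-stable functions. Limiting versions were proved by Herry, Malicet and Poly [HMP24], Assaad [Ass26] and Jones [Jon26]. In particular, the ultrafilter formulation with a graded Hermite basis appears in [Jon26]. We claim no novelty for Lemma 10, and prove it only to be self-contained.

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ24] use queries to find a few relevant linear features, and then learn in low dimension. Our algorithm follows that plan with polynomial features, and needs no assumption that the target is low-dimensional.

**1.7 Organization.** Section 2 collects background. Section 3 bounds the error caused by ignoring high-weight variables. Section 4 gives the algorithms and Section 5 the lower bounds. Four proofs are placed in Appendices A–D.

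## 2 Preliminaries

### 2.1 Hermite analysis, smoothing and isoperimetry

**Hermite analysis.** We write $\|\cdot\|$ for the Gaussian $L^2$ norm and $H_\alpha$ for the orthonormal Hermite polynomials. The span of the $H_\alpha$ with $|\alpha|=m$ is the $m$th *chaos*, and $f^{=m}$ is the projection of $f$ onto it. The operator $L=\Delta-x\cdot\nabla$ acts on the $m$th chaos as $-m$. By hypercontractivity (see [NP12]), polynomials $X,Y$ of degrees at most $a,b$ satisfy
$$\|XY\|\le3^{(a+b)/2}\|X\|\,\|Y\|.\tag{1}$$

**Smoothing.** The Ornstein–Uhlenbeck operator $P_tf(x)=\mathbf E_y f(e^{-t}x+\sqrt{1-e^{-2t}}\,y)$ multiplies $f^{=m}$ by $e^{-tm}$. The last assertion below is the Hermite concentration bound of [KOS08].

**Fact 6.** *Let $A\in\mathcal C_S$, $f=\mathbf 1_A$ and $t>0$. Then $|\nabla P_tf|\le t^{-1/2}$ everywhere and $\mathbf E|\nabla P_tf|\le S$. Moreover, $\sum_{m>M}\|f^{=m}\|^2=O(S/\sqrt M)$ for all $M\ge1$.*

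*Proof.* For bounded $f$,
$$\nabla P_tf(x)=(e^{2t}-1)^{-1/2}\,\mathbf E_y\big[y\,f(e^{-t}x+\sqrt{1-e^{-2t}}\,y)\big].$$
This gives the first bound.

Let $f_\delta=(1-\mathrm{dist}(\cdot,A)/\delta)_+$. Since $\nabla P_t=e^{-t}P_t\nabla$, we have $\mathbf E|\nabla P_tf_\delta|\le\mathrm{vol}(A_\delta\setminus A)/\delta$. Along a sequence $\delta\to0$ attaining $\Gamma(A)$, we have $f_\delta\to f$ almost everywhere, so $\nabla P_tf_\delta\to\nabla P_tf$ pointwise. Fatou's lemma gives the second bound.

Together these give $\sum_m me^{-2tm}\|f^{=m}\|^2=\mathbf E|\nabla P_tf|^2\le S/\sqrt t$. Taking $t=1/M$ bounds the weight on $M<m\le2M$ by $e^4S/\sqrt M$. Now sum over dyadic ranges. $\square$

**Isoperimetry.** The function $U$ is concave, symmetric about $\frac12$, and asymptotic to $a\sqrt{2\ln(1/a)}$ as $a\to0$. The Gaussian isoperimetric inequality [Bor75, ST78] says that $\mathrm{vol}(A_\delta)\ge\Phi(\Phi^{-1}(\mathrm{vol}A)+\delta)$, and that $A$ has Gaussian perimeter at least $U(\mathrm{vol}A)$. Bobkov's inequality [Bob97] says that every Lipschitz $v:\mathbb R^m\to[0,1]$ satisfies
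$$U(\mathbf Ev)\le\mathbf E\sqrt{U(v)^2+|\nabla v|^2}.\tag{2}$$

Appendix B proves the following properties of the thresholds.

**Lemma 7.** *Let $d\ge1$.*

*(a) For each $\theta\in(0,1)$ there is $\kappa<1$ such that $B_\lambda(\theta u)\le\kappa B_\lambda(u)$ for all $\lambda$ and all Lipschitz $u$ with values in $[0,\frac12]$. The function $R_d$ is continuous on $(0,\infty)$.*

*(b) $R_d(S)\le S\sqrt{\pi/(2d)}$.*

*(c) If $0<a\le\frac12$ and $S'>a\sqrt{2\lambda/\pi}+\frac12U(2a)$, then some Lipschitz $u:\mathbb R\to[0,\frac12]$ has $\mathbf Eu\ge a$ and $B_\lambda(u)\le S'$.*

*(d) If $v:\mathbb R^m\to[0,1]$ is Lipschitz and $B_d(v)\le S$, then $\mathbf E\min(v,1-v)\le R_d(S)$.*

Corollary 3 follows from Theorem 2 by applying (b) with $d=\lfloor\pi S^2/(2\epsilon^2)\rfloor+1$, and (c) with $a$ slightly larger than $\epsilon$. For Corollary 4, the function $u\equiv\frac12$ shows that $R_d(S)=\frac12$ when $d\le2\pi S^2$, and (b) shows that $R_d(S)<\frac12$ otherwise.

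### 2.2 Learning models

Labels are described by a Borel function $g:\mathbb R^n\to[-1,1]$. A *membership query* at $x$ returns an independent $\pm1$ label with mean $g(x)$. A *random example* is a standard Gaussian point together with such a label. A hypothesis $h:\mathbb R^n\to\{-1,1\}$ has error
$$\mathrm{err}(h)=\tfrac12\big(1-\mathbf E[gh]\big).$$
For a set $A$ we put $\mathrm{err}(A)=\mathrm{err}(2\cdot\mathbf 1_A-1)$. We take $\mathrm{sgn}(0)=1$.

**Definition 8.** *An algorithm agnostically learns $\mathcal C_S$ to accuracy $\epsilon$ if, for every $g$, with probability at least $\frac23$ it outputs $h$ with $\mathrm{err}(h)\le\inf_{A\in\mathcal C_S}\mathrm{err}(A)+\epsilon$. In noise-free learning, this is required only when $g=2\cdot\mathbf 1_A-1$ for some $A\in\mathcal C_S$.*

Running times are for a real-number RAM that can draw, at unit cost, a random bit or a Gaussian conditioned on an interval. Finitely many constants depending on $S,\epsilon,k$ may be built into the algorithms of Theorem 2. The lower bounds count only labels.

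## 3 Bounding the Effect of High-Weight Variables in Terms of Surface Area

**3.1 Limits of polynomials.** Fix any sequence of dimensions $n_1,n_2,\dots$, bounded or not. Fix a nonprincipal ultrafilter on the indices $j$, and write $\operatorname{Lim}$ for the limit along it.

Let $\mathcal A$ consist of the sequences $X=(X_j)$ in which $X_j$ is a polynomial on $\mathbb R^{n_j}$, and the degrees and norms are bounded. We identify $X$ and $Y$ when $\operatorname{Lim}\|X_j-Y_j\|=0$. By (1), $\mathcal A$ is an algebra, and multiplication is continuous on elements of bounded degree. Put $\mathbf EX=\operatorname{Lim}\mathbf EX_j$ and $\langle X,Y\rangle=\mathbf E[XY]$.

The sequences lying in the $m$th chaos form a subspace $W_m$. It is an ultraproduct of Hilbert spaces, hence a Hilbert space. The algebra $\mathcal A$ is the orthogonal algebraic direct sum of the $W_m$. The operator $L$ is well defined on $\mathcal A$, and so is
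$$\nabla X\cdot\nabla Y=\tfrac12\big(L(XY)-X\,LY-Y\,LX\big).$$

**Definition 9.** *For $m\ge1$, an element of $W_m$ is* primitive *if it is orthogonal to $XY$ whenever $X\in W_a$, $Y\in W_{m-a}$ and $0<a<m$. The primitive elements form a closed subspace $W_m^\circ$. A* frame *$Z=(Z_i)$ is a union of orthonormal bases of $W_1^\circ,W_2^\circ,\dots$. If $Z_i\in W_m^\circ$, its* weight *is $w_i=m$.*

For a finitely supported multi-index $\alpha$, put $w(\alpha)=\sum_iw_i\alpha_i$. Let $z=(z_i)$ be independent standard Gaussians indexed like the frame. The next lemma is proved in Appendix A.

**Lemma 10** (cf. [DS14, HMP24, Ass26, Jon26])**.** *Every frame has the following properties.*

*(a) $\nabla Z_i\cdot\nabla Z_l=w_i\delta_{il}$ in $\mathcal A$.*

*(b) $\mathbf E\,Q(Z)=\mathbf E\,Q(z)$ for every polynomial $Q$.*

*(c) $\{H_\alpha(Z):w(\alpha)=m\}$ is an orthonormal basis of $W_m$.*

**3.2 Limits of bounded functions.** Fix a frame, and representatives $Z_{i,j}$ lying in the $w_i$th chaos. Write $Z^{(j)}=(Z_{i,j})_i$.

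A uniformly bounded sequence of functions $g_j:\mathbb R^{n_j}\to\mathbb R$ has components $g^{=m}=(g_j^{=m})\in W_m$, and $\sum_m\|g^{=m}\|^2<\infty$. We define its *limit* to be the $L^2$ function
$$G(z)=\sum_\alpha\widehat G(\alpha)H_\alpha(z),\qquad\widehat G(\alpha)=\langle g^{=w(\alpha)},H_\alpha(Z)\rangle.$$
It depends on only countably many of the $z_i$.

If $\psi$ is a continuous function of finitely many variables, with polynomial growth, then
$$\operatorname{Lim}\mathbf E[g_j\,\psi(Z^{(j)})]=\mathbf E[G(z)\psi(z)].\tag{3}$$
For $g_j\equiv1$, this follows from Lemma 10(b) by the method of moments. For general $g_j$ and polynomial $\psi$, it is the definition of $G$. For general $\psi$, take a polynomial $Q$ close to $\psi$ in $L^2$. The first case gives $\operatorname{Lim}\|(\psi-Q)(Z^{(j)})\|=\|\psi-Q\|$, and (3) follows.

Applying (3) to nonnegative $\psi$ shows that if all $g_j$ take values in $[a,b]$, then so does $G$ almost surely.

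**3.3 The main inequality.** Fix $k\ge0$. A bar denotes conditional expectation given the variables of weight at most $k$, so $\overline G=\mathbf E[G\mid z_i:w_i\le k]$.

**Theorem 11.** *Let $A_j\subseteq\mathbb R^{n_j}$ satisfy $\Gamma(A_j)\le S$, and let $F$ be the limit of $f_j=\mathbf 1_{A_j}$.*

*(a) If a uniformly bounded sequence $g_j$ has limit $G$, then $\operatorname{Lim}\mathbf E[f_jg_j]=\mathbf E[FG]$.*

*(b) $F\in\{0,1\}$ almost surely.*

*(c) $\mathbf E\min(\overline F,1-\overline F)\le R_{k+1}(S)$.*

*Proof.* By Fact 6, the Hermite tails of $f_j$ are small uniformly in $j$. Hence $\operatorname{Lim}\mathbf E[f_jg_j]=\sum_m\langle f^{=m},g^{=m}\rangle$, which equals $\mathbf E[FG]$ by Lemma 10(c). This proves (a). Taking $g_j=f_j$ gives $\mathbf EF^2=\mathbf EF$. Since $0\le F\le1$, this proves (b).

For (c), fix $t>0$ and a finite set $J$ of indices. The limit of $P_tf_j$ is $F_t=\sum_\alpha e^{-tw(\alpha)}\widehat F(\alpha)H_\alpha$. Let $v=\mathbf E[F_t\mid z_J]$. This function is obtained from $\mathbf E[F\mid z_J]$ by running the Ornstein–Uhlenbeck semigroup for time $w_it$ in coordinate $i$. It is therefore smooth, Lipschitz and $[0,1]$-valued. We claim that
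$$\mathbf E\sqrt{\textstyle\sum_{i\in J}w_i(\partial_iv)^2}\le S.\tag{4}$$

Let $\xi:\mathbb R^J\to\mathbb R^J$ be smooth and compactly supported, with $|\xi|\le1$. Define a vector field on $\mathbb R^{n_j}$ and a function on $\mathbb R^J$ by
$$V_j=\sum_{i\in J}w_i^{-1/2}\,\xi_i(Z^{(j)})\,\nabla Z_{i,j},\qquad\psi=\sum_{i\in J}\sqrt{w_i}\,(z_i\xi_i-\partial_i\xi_i).$$
Lemma 10(a) gives $\operatorname{Lim}\mathbf E\big||V_j|^2-|\xi(Z^{(j)})|^2\big|=0$, so $\operatorname{Lim}\mathbf E(|V_j|-1)_+=0$. By Fact 6,
$$\operatorname{Lim}\mathbf E[\nabla P_tf_j\cdot V_j]\le S+t^{-1/2}\operatorname{Lim}\mathbf E(|V_j|-1)_+=S.$$
Since $LZ_{i,j}=-w_iZ_{i,j}$, we also have
$$x\cdot V_j-\operatorname{div}V_j=\sum_i\sqrt{w_i}\,Z_{i,j}\,\xi_i(Z^{(j)})-\sum_{i,l}w_i^{-1/2}\,\partial_l\xi_i(Z^{(j)})\,\nabla Z_{l,j}\cdot\nabla Z_{i,j}.$$
By Lemma 10(a), the $L^1$ distance between this function and $\psi(Z^{(j)})$ has $\operatorname{Lim}$ zero. Now integrate by parts in $\mathbb R^J$, apply (3), and integrate by parts in $\mathbb R^{n_j}$:
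$$\mathbf E\sum_i\sqrt{w_i}\,\xi_i\,\partial_iv=\mathbf E[F_t\psi]=\operatorname{Lim}\mathbf E[P_tf_j\cdot\psi(Z^{(j)})]=\operatorname{Lim}\mathbf E[\nabla P_tf_j\cdot V_j]\le S.$$
Taking the supremum over $\xi$ proves (4).

Put $d=k+1$. Split $z_J$ into the variables $z'$ of weight at most $k$ and the variables $z''$ of weight at least $d$, so that $\overline v=\mathbf E_{z''}v$. For each fixed $z'$, inequality (2) and the triangle inequality give
$$U(\overline v)\le\mathbf E_{z''}U(v)+\mathbf E_{z''}|\nabla_{z''}v|,\qquad|\nabla\overline v|\le\mathbf E_{z''}|\nabla_{z'}v|.$$
By convexity of the Euclidean norm on $\mathbb R^2$, and then by (4),
$$B_d(\overline v)\le\sqrt d\,\mathbf EU(v)+\mathbf E\sqrt{d\,|\nabla_{z''}v|^2+|\nabla_{z'}v|^2}\le\sqrt d\,\mathbf EU(v)+S.$$
Lemma 7(d) now yields
$$\mathbf E\min(\overline v,1-\overline v)\le R_d\big(S+\sqrt d\,\mathbf EU(v)\big).$$
Let $t\to0$, and let $J$ exhaust the variables on which $F$ depends. Then $v\to F$ and $\overline v\to\overline F$ in $L^2$. Also $\mathbf EU(v)\to\mathbf EU(F)=0$ by (b). Continuity of $R_d$ gives (c). $\square$

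## 4 Finding the Low-Weight Variables and New Learning Results

**4.1 The algorithm.** We need only a rough estimate of the low-degree part of a function, with small bias and bounded variance. Appendix C proves the following.

**Lemma 12.** *Fix $k,r\ge1$. Given membership queries to labels with mean $g$, one can compute the Hermite coefficients of a random polynomial $p$ of degree at most $k$ such that*
$$\mathbf E\|p\|^2\le2\qquad\text{and}\qquad\big\|\mathbf Ep-\textstyle\sum_{m\le k}g^{=m}\big\|\le1/r.$$
*These expectations are over the coins and the labels. The procedure makes at most $2\binom{n+k}k$ nonadaptive queries and takes time $O_{k,r}(n^{k+1})$.*

For $x\in\mathbb R^n$, define the restriction $g_x(y)=g((x+y)/\sqrt2)$. A query to $g_x$ is one query to $g$. Our algorithm has an integer parameter $r$.

1. Draw independent Gaussian points $x^1,\dots,x^r$. Apply Lemma 12 independently to each $g_{x^l}$, obtaining $p_l$. The *features* are the $rk$ polynomials $p_l^{=m}$ with $1\le l\le r$ and $1\le m\le k$. Write $\mathbf p:\mathbb R^n\to\mathbb R^{rk}$ for the vector of features.
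2. Draw fresh random examples. Output a hypothesis of least empirical error among all $\mathrm{sgn}\,Q(\mathbf p(x))$, where $Q$ is a polynomial of degree at most $r$.

When $k=0$, Step 1 is empty and the hypothesis is constant.

**4.2 What the restrictions reveal.** Return to the setting of Section 3, with a sequence $g_j:\mathbb R^{n_j}\to[-1,1]$. For $1\le m\le k$, define a linear map $K_m:\mathcal A\to W_m$ by
$$(K_mX)_j=\mathbf E_x\big[X_j(x)\,(g_{j,x})^{=m}\big].\tag{5}$$
It satisfies $\|K_mX\|\le\|X\|$, and its definition does not involve a frame. We call the elements $K_mX$ *ideal features*.

**Lemma 13.** *There are a frame and a set of indices of weight at most $k$, called* visible, *with the following properties.*

*(a) If $G$ is the limit of $g_j$, then $\overline G$ depends only on visible variables.*

*(b) Every polynomial in the visible $Z_i$ is a limit, in norm, of polynomials in ideal features.*

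*Proof.* Let $\pi_m$ be the orthogonal projection of $W_m$ onto $W_m^\circ$, and let $\Lambda_m$ be the closure of $\pi_mK_m\mathcal A$. For $m\le k$, form a basis of $W_m^\circ$ from an orthonormal basis of $\Lambda_m$ and one of its orthogonal complement. Call the indices of the first part visible and those of the second *hidden*. Choose the bases for $m>k$ arbitrarily.

Let $x,y$ be independent standard Gaussian vectors, and let $s=(x+y)/\sqrt2$. The monic Hermite polynomials $\mathrm{He}_\mu$ have generating function $e^{a\cdot x-|a|^2/2}$, from which
$$\mathbf E[\mathrm{He}_\mu(x)\mathrm{He}_\nu(y)\mid s]=2^{-(|\mu|+|\nu|)/2}\,\mathrm{He}_{\mu+\nu}(s).$$
Also, $\mathrm{He}_{\mu+\nu}$ is the top chaos component of $\mathrm{He}_\mu\mathrm{He}_\nu$. By bilinearity, for $X\in W_l$ and $Y\in W_m$,
$$\langle K_mX,Y\rangle=2^{-(l+m)/2}\langle g^{=l+m},XY\rangle.$$
The product $H_\alpha(Z)H_\beta(Z)$ is a positive multiple of $H_{\alpha+\beta}(Z)$ plus terms of smaller weight. So whenever $w(\beta)=m$,
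$$\langle K_mH_\alpha(Z),H_\beta(Z)\rangle=c_{\alpha,\beta}\,\widehat G(\alpha+\beta)\qquad\text{with }c_{\alpha,\beta}>0.\tag{6}$$

Suppose $i$ is hidden and $\beta=e_i$. The left side of (6) then vanishes for every $\alpha$, so $G$ does not depend on $z_i$. This proves (a). Using (6) again, together with Lemma 10(c) and continuity of $K_m$, we see that no hidden index occurs in the expansion of any $K_mX$.

Let $\mathcal B_m$ be the closed span, in $W_0\oplus\dots\oplus W_m$, of the products $\prod_aK_{m_a}X_a$ with $\sum_am_a\le m$. The empty product is included. By (1), $\mathcal B_l\mathcal B_m\subseteq\mathcal B_{l+m}$.

We show by induction that $\Lambda_m\subseteq\mathcal B_m$ for $m\le k$. The difference $K_mX-\pi_mK_mX$ is a convergent combination of elements $H_\beta(Z)$ with $w(\beta)=m$ and $|\beta|\ge2$. Each involves only visible indices of weight less than $m$, so it lies in $\mathcal B_m$ by induction. Since $K_mX\in\mathcal B_m$, we get $\pi_mK_mX\in\mathcal B_m$, which completes the induction.

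Every polynomial in the visible $Z_i$ therefore lies in some $\mathcal B_m$. This proves (b). $\square$

**4.3 Constantly many restrictions suffice.**

**Theorem 14.** *For all $S,\eta>0$ and $k\ge0$ there is an integer $r$ such that the following holds for every $n$, every $g$ and every $A\in\mathcal C_S$. With probability at least $0.9$ over Step 1, some polynomial $Q$ of degree at most $r$ satisfies*
$$\mathrm{err}\big(\mathrm{sgn}\,Q(\mathbf p)\big)\le\mathrm{err}(A)+R_{k+1}(S)+\eta.$$

*Proof.* Suppose not. For each $j$, let $(n_j,g_j,A_j)$ be a counterexample for $r=j$. Take the frame of Lemma 13. Let $G$ and $F$ be the limits of $g_j$ and $f_j=\mathbf 1_{A_j}$, and write $R=R_{k+1}(S)$.

Put $\sigma=\mathrm{sgn}(2\overline F-1)$. By Theorem 11(b,c), $\mathbf E|2F-1-\sigma|=2\,\mathbf E\min(\overline F,1-\overline F)\le2R$. Theorem 11(a) then gives
$$\operatorname{Lim}\mathbf E[g_j(2f_j-1)]=\mathbf E[G(2F-1)]\le\mathbf E[G\sigma]+2R\le\mathbf E|\overline G|+2R.\tag{7}$$

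Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and put $c_j(T)=\mathbf E[g_j\,\mathrm{clip}(T)]$. Each $c_j$ is $1$-Lipschitz in the $L^2$ norm. By Lemma 13(a), some polynomial $Q_0$ in finitely many visible variables has $\|Q_0-\mathrm{sgn}\,\overline G\|\le\eta/2$. By (3),
$$\operatorname{Lim}c_j(Q_0(Z^{(j)}))=\mathbf E[\overline G\,\mathrm{clip}(Q_0)]\ge\mathbf E|\overline G|-\eta/2.$$
By Lemma 13(b), there are a polynomial $Q_1$ and ideal features $Y_a=K_{m_a}X_a$, for $1\le a\le s$, with $\|Q_0(Z)-Q_1(Y_1,\dots,Y_s)\|\le\eta/2$. Let $Y_{a,j}$ be the representatives given by (5). Then
$$\operatorname{Lim}c_j\big(Q_1(Y_{1,j},\dots,Y_{s,j})\big)\ge\mathbf E|\overline G|-\eta.\tag{8}$$

Now run Step 1 on instance $j$ with $r=j$, and consider the following linear combinations of the features:
$$\widetilde Y_{a,j}=\frac1j\sum_{l=1}^jX_{a,j}(x^l)\,p_l^{=m_a}.$$
The summands are independent and identically distributed. By Lemma 12, each has expected squared norm at most $2\|X_{a,j}\|^2$, and its mean is within $\|X_{a,j}\|/j$ of $Y_{a,j}$. Hence $\mathbf E\|\widetilde Y_{a,j}-Y_{a,j}\|^2=O(1/j)$.

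Let $T_j=Q_1(\widetilde Y_{1,j},\dots,\widetilde Y_{s,j})$. By (1), $\|T_j-Q_1(Y_{1,j},\dots,Y_{s,j})\|\to0$ in probability. Combining this with (7) and (8), for infinitely many $j$ we have, with probability at least $0.9$,
$$c_j(T_j)\ge\mathbf E[g_j(2f_j-1)]-2R-2\eta.$$
The function $\mathrm{clip}(T_j)$ is the average of $\mathrm{sgn}(T_j-\theta)$ over uniform $\theta\in[-1,1]$. On the event above, some $\theta$ therefore gives
$$\mathrm{err}(\mathrm{sgn}(T_j-\theta))\le\mathrm{err}(A_j)+R+\eta.$$
But $T_j-\theta$ is a polynomial in the features of degree at most $\deg Q_1$. For $j\ge\deg Q_1$, this contradicts the choice of instance $j$. $\square$

*Proof of Theorem 2(b).* Let $\eta=(\epsilon-R_{k+1}(S))/3$ and take $r$ from Theorem 14. Apply that theorem to a set $A$ whose error is within $\eta$ of the infimum.

Once the features are fixed, the hypotheses of Step 2 have VC dimension at most $\binom{rk+r}r$. Empirical error minimization over a class of VC dimension $V$ comes within $\eta$ of the best error in the class, with probability $0.9$, from $O(V/\eta^2)$ examples [AB99]. So Step 2 needs a constant number of examples, and the algorithm has accuracy $\epsilon$ with probability at least $0.8$.

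Step 1 takes $O(n^k)$ queries and time $O(n^{k+1})$. Evaluating the features on the examples of Step 2 takes time $O(n^k)$. The minimization takes constant time: try every labeling of the examples, and test whether some $Q$ realizes it by solving a system of linear inequalities of constant size. $\square$

**4.4 Learning from random examples.** Taking $g=2\cdot\mathbf 1_A-1$ in Theorem 14 gives a purely geometric statement.

**Corollary 15.** *For all $S,\eta>0$ and $k\ge0$ there is an integer $r$ with the following property. In every dimension, every $A\in\mathcal C_S$ differs in Gaussian measure at most $R_{k+1}(S)+\eta$ from a set*
$$\{x:Q(q_1(x),\dots,q_{rk}(x))\ge0\},\qquad\deg Q\le r,\quad\deg q_i\le k.$$

*Proof of Theorem 2(a).* Take $\eta=(\epsilon-R_{k+1}(S))/2$. The sets in Corollary 15 are described by $M=rk\binom{n+k}k+\binom{rk+r}r=O(n^k)$ real parameters. For fixed $x$, the value $Q(q_1(x),\dots,q_{rk}(x))$ is a polynomial of degree at most $r+1$ in those parameters.

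By Warren's theorem, in the form given in [GJ95], $m\ge M$ such polynomials have at most $(8e(r+1)m/M)^M$ sign patterns. The VC dimension is therefore $O(M\log(r+1))=O(n^k)$. Empirical error minimization over these sets, with $O(n^k/\eta^2)$ examples, has accuracy $R_{k+1}(S)+2\eta=\epsilon$. $\square$

This hypothesis class is invariant under invertible affine maps. So for subclasses of $\mathcal C_S$ closed under such maps, Theorem 2(a) also holds under an unknown nondegenerate Gaussian distribution.

## 5 Matching Lower Bounds

Both of our lower bounds follow from one non-asymptotic statement.

**Theorem 16.** *Let $n\ge4$, $d\ge1$ and $\lambda=d+d^2/(n-3)$. Suppose that $\beta,\tau>0$ and that a Lipschitz function $u:\mathbb R\to[0,\frac12]$ satisfies*
$$B_\lambda(u)\le(1-\beta)S,\qquad\mathbf Eu\ge\epsilon+3\tau.$$
*Then every noise-free learner for $\mathcal C_S$ with accuracy $\epsilon$, even one making adaptive membership queries, uses at least*
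$$4\tau^4\binom{n+d-3}{d}-\log_2\frac2\beta$$
*labels in the worst case.*

**Discussion.** The proof, in Appendix D, makes the example of Section 1.2 precise. The random set built there has expected surface area at most $B_\lambda(u)$. Any fixed hypothesis is $\epsilon$-close to it with probability exponentially small in the dimension of the space of degree-$d$ spherical harmonics. The counting argument of Benedek and Itai [BI88] then applies.

*Proof of Theorem 2(c).* For $k=0$, one label is needed to tell $\emptyset$ from $\mathbb R^n$. Let $k\ge1$, and choose $u$ with $B_k(u)\le S$ and $\mathbf Eu>\epsilon$. By Lemma 7(a), after scaling $u$ slightly we may assume $B_k(u)<S$.

Take $d=k$. Then $B_\lambda(u)\le\sqrt{\lambda/k}\,B_k(u)$, and $\lambda\to k$ as $n\to\infty$. So Theorem 16 applies for all large $n$, with $\beta$ and $\tau$ independent of $n$. It gives $\Omega(n^k)$. $\square$

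*Proof of Theorem 5.* We use the standard estimate $\log\binom{a+b}a=\Theta(a\log(2b/a))$ for $1\le a\le b$. It shows that this logarithm changes by only a constant factor when $a$ or $b$ does.

The upper bound is the low-degree algorithm [LMN93, KOS08]. By Fact 6, the $\pm1$ indicator of the target has Hermite weight at most $\epsilon/2$ above some degree $O(D)$. Estimate the $M=\binom{n+O(D)}n$ coefficients up to that degree from $O(M/\epsilon)$ examples, and output the sign of the resulting polynomial. This takes time $\binom{n+D}D^{O(1)}$.

For the lower bound, put $\nu=n-3$ and $d=\lfloor\frac1{18}\min(D,\sqrt{\nu D})\rfloor$. Then $\lambda\le D/9$. With $a=2\epsilon$,
$$a\sqrt{2\lambda/\pi}+\tfrac12U(2a)\le0.54\,S+0.2<\tfrac34S.$$
By Lemma 7(c), Theorem 16 applies with $\beta=\frac14$ and $\tau=\epsilon/3$. It gives the lower bound
$$\tfrac4{81}\,\epsilon^4\binom{\nu+d}d-3.$$
If $D\le\nu$, then $d=\Theta(D)$. If $D>\nu$, then $\log\binom{\nu+d}d=\Theta(\nu\log(2\sqrt{D/\nu}))$. In both cases $\binom{\nu+d}d=\binom{n+D}D^{\Theta(1)}$.

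Finally, $\epsilon^{-4}\le(D+1)^2$, while $\log\binom{n+D}D/\log D\to\infty$ as $\min(n,D)\to\infty$. So the remaining terms are absorbed when $n_0$ is large enough. $\square$

## A Hermite Analysis in the Limit

We prove Lemma 10, using standard facts from [NP12, Chapter 2]. Each element of the $m$th chaos on $\mathbb R^n$ is $I_m(\sigma)$ for a unique symmetric tensor $\sigma$ of order $m$, and $\|I_m(\sigma)\|^2=m!\,\|\sigma\|^2$. For a nonsymmetric tensor, $I_m$ is applied to its symmetrization. The product formula is
$$I_m(\sigma)I_l(\rho)=\sum_{s=0}^{\min(m,l)}s!\binom ms\binom ls I_{m+l-2s}(\sigma\otimes_s\rho),$$
where $\otimes_s$ contracts $s$ indices. Applying $L$ gives
$$\nabla I_m(\sigma)\cdot\nabla I_l(\rho)=\sum_{s=1}^{\min(m,l)}s\cdot s!\binom ms\binom ls I_{m+l-2s}(\sigma\otimes_s\rho).\tag{9}$$

**Part (a).** Let $X=(I_m(\sigma_j))$ be primitive, and let $Y=(I_l(\rho_j))\in W_l$ with $l\le m$. For $0<s<m$, view $\sigma_j$ as an $n_j^s\times n_j^{m-s}$ matrix. Its operator norm equals $\langle\sigma_j,\mu_j\otimes\nu_j\rangle$ for some unit tensors $\mu_j,\nu_j$. These may be taken symmetric, because $\sigma_j$ is. By the product formula,
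$$m!\,\langle\sigma_j,\mu_j\otimes\nu_j\rangle=\mathbf E[X_j\,I_s(\mu_j)\,I_{m-s}(\nu_j)].$$
Since $X$ is primitive, the right side has $\operatorname{Lim}$ zero.

A contraction is a matrix product, so $\|\sigma_j\otimes_s\rho_j\|$ is at most this operator norm times $\|\rho_j\|$. Hence every term of (9) with $s<m$ vanishes in $\mathcal A$. Only the term $s=m=l$ can remain, and so $\nabla X\cdot\nabla Y=m\langle X,Y\rangle$. This gives (a).

**Part (b).** By the chain rule and (a), every polynomial $Q$ satisfies
$$L\big(Q(Z)\big)=\sum_iw_i\,(\partial_i^2Q-z_i\partial_iQ)(Z).$$
Thus $L\,H_\alpha(Z)=-w(\alpha)H_\alpha(Z)$, which means that $H_\alpha(Z)\in W_{w(\alpha)}$. In particular, $\mathbf EH_\alpha(Z)=0$ for $\alpha\ne0$. Expanding $Q$ in Hermite polynomials gives (b).

**Part (c).** Orthonormality follows from (b). We prove completeness by induction on $m$, the case $m=0$ being trivial. Suppose $X\in W_m$ is orthogonal to every $H_\alpha(Z)$ of weight $m$. Then it is orthogonal to every polynomial in $Z$. By the induction hypothesis and (1), it is orthogonal to every product of an element of $W_a$ with an element of $W_{m-a}$, for $0<a<m$. So $X\in W_m^\circ$. It is also orthogonal to a basis of $W_m^\circ$, and hence $X=0$. $\square$

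## B Properties of the Thresholds

We prove Lemma 7.

**Part (a).** The ratio $U(\theta a)/U(a)$ is continuous and less than $1$ on $(0,\frac12]$, and it tends to $\theta$ as $a\to0$. Its supremum $\kappa$ therefore lies in $[\theta,1)$, and $B_\lambda(\theta u)\le\kappa B_\lambda(u)$.

It follows that $R_d(\kappa S)\ge\theta R_d(S)$ for all $S$. Since $R_d$ is nondecreasing, $\theta R_d(S)\le R_d(S')\le R_d(S)/\theta$ for all $S'\in[\kappa S,S/\kappa]$. As $\theta<1$ is arbitrary, $R_d$ is continuous.

**Part (b).** Concavity gives $U(a)\ge a\sqrt{2/\pi}$ on $[0,\frac12]$. Hence $B_d(u)\ge\sqrt{2d/\pi}\;\mathbf Eu$.

**Part (c).** If $a=\frac12$, take $u\equiv\frac12$. Otherwise put $t_0=\Phi^{-1}(2a)$. Let $u$ equal $\frac12$ on $(-\infty,t_0]$, vanish on $[t_0+\delta,\infty)$, and be linear in between. Then $\mathbf Eu\ge a$, and as $\delta\to0$,
$$B_\lambda(u)\le\sqrt\lambda\,\mathbf EU(u)+\mathbf E|u'|\longrightarrow a\sqrt{2\lambda/\pi}+\tfrac12U(2a).$$

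**Part (d).** This is an instance of Ehrhard's rearrangement [Ehr84]. Replacing $v$ by $\min(v,1-v)$ does not change $B_d(v)$, so assume $v\le\frac12$. Put
$$\mu(s)=\mathrm{vol}\{v\le s\},\qquad u(t)=\inf\{s:\mu(s)\ge\Phi(t)\}.$$
Then $u$ is nondecreasing and has the same distribution as $v$. If $v$ is $C$-Lipschitz, the isoperimetric inequality gives $\mu(u(t)+C\delta)\ge\Phi(t+\delta)$. So $u$ is $C$-Lipschitz too.

For every Borel $b\ge0$, the coarea formula and the isoperimetric inequality give
$$\mathbf E[b(v)|\nabla v|]\ge\int b(s)\,U(\mu(s))\,ds=\mathbf E[b(u)u'].$$
The equality holds because the sublevel sets of $u$ are half-lines.

Since $u$ is monotone, $u'$ agrees almost everywhere with a Borel function of $u$. So there are Borel functions $a,b\ge0$ with $a^2+b^2\le1$ such that, almost everywhere,
$$\sqrt{d\,U(u)^2+u'^2}=a(u)\sqrt d\,U(u)+b(u)u'.$$
It follows that
$$B_d(u)\le\mathbf E\big[a(v)\sqrt d\,U(v)+b(v)|\nabla v|\big]\le B_d(v)\le S.$$
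Therefore $\mathbf Ev=\mathbf Eu\le R_d(S)$. $\square$

## C Estimating All Low-Degree Coefficients at Once

We prove Lemma 12. Combining pairwise independent queries with a fast Walsh–Hadamard transform is Levin's idea for the Boolean cube (see [BJT04]). We adapt it to Gaussian space.

**Discretization.** Cut $\mathbb R$ into $2^b$ intervals of equal Gaussian measure, indexed by $\mathbb F_2^b$. Let $\mathcal E_i$ average a function over the interval containing its $i$th coordinate, and put $\mathcal E=\mathcal E_1\cdots\mathcal E_n$.

Univariate polynomials of degree at most $k$ form a finite-dimensional space, and $\mathcal E_1$ fixes constants. By martingale convergence, we can therefore choose $b=b(k,r)$ so that all such polynomials satisfy $\|q-\mathcal E_1q\|^2\le\|q'\|^2/(kr^2)$. The $\mathcal E_i$ are commuting orthogonal projections. So every polynomial $q$ of degree at most $k$ on $\mathbb R^n$ satisfies
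$$\|q-\mathcal Eq\|^2\le\sum_i\|q-\mathcal E_iq\|^2\le\frac1{kr^2}\sum_i\|\partial_iq\|^2\le\frac{\|q\|^2}{r^2}.\tag{10}$$

**The queries.** Let $N=\binom{n+k}k$ and $\ell=\lceil\log_2N\rceil$. Choose independent uniformly random affine maps $c_1,\dots,c_n:\mathbb F_2^\ell\to\mathbb F_2^b$. For each $s\in\mathbb F_2^\ell$, independently draw a Gaussian point $y^s$ conditioned on its $i$th coordinate lying in interval $c_i(s)$ for every $i$. Query its label $\chi_s$.

The pairs $(y^s,\chi_s)$ are pairwise independent, and each is distributed as a random example. Output
$$p=\sum_{|\alpha|\le k}a_\alpha H_\alpha,\qquad a_\alpha=2^{-\ell}\sum_s\chi_s\,(\mathcal EH_\alpha)(y^s).$$

**Mean and variance.** We have $\mathbf Ea_\alpha=\langle\mathcal Eg,H_\alpha\rangle$ and $\mathrm{Var}(a_\alpha)\le1/N$. Hence $\mathbf E\|p\|^2\le\|\mathcal Eg\|^2+1\le2$. For $q$ of degree at most $k$ and norm $1$, inequality (10) gives
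$$|\langle\mathbf Ep-g,q\rangle|=|\langle g,\mathcal Eq-q\rangle|\le1/r.$$
This is the required bound on the bias.

**Running time.** Listing $s$ in Gray code order, we generate all the queries in time $O_b(nN)$. One Walsh–Hadamard transform, in time $O(N\log N)$, gives the correlation of $s\mapsto\chi_s$ with every character of $\mathbb F_2^\ell$.

The function $s\mapsto(\mathcal EH_\alpha)(y^s)$ is a product of at most $k$ factors, each a fixed function of one $c_i(s)$. It is therefore an explicit combination of at most $2^{bk}$ characters. So each $a_\alpha$ can be read off in time $O_{k,b}(\ell)$. The total time is $O_{k,r}(n^{k+1})$. $\square$

## D Proof of Theorem 16

**The random set.** Write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. Let $Y_1,\dots,Y_M$ be an orthonormal basis of the degree-$d$ spherical harmonics on the unit sphere of $\mathbb R^{n-1}$, for the uniform probability measure. We use three classical facts:

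- $M=\binom{n+d-3}d+\binom{n+d-4}{d-1}$;
- $\sum_iY_i^2\equiv M$;
- the spherical gradient of each $Y_i$ has mean square $d(d+n-3)$.

Let $\xi\in\mathbb R^M$ be standard Gaussian, and let $s$ be independent and uniform on $[-\tau,0]$. Define
$$\zeta(y)=\frac1{\sqrt M}\sum_i\xi_iY_i\Big(\frac y{|y|}\Big),\qquad\Psi(x)=\Phi(\zeta(y))-u(x_1),\qquad A=\{x:\Psi(x)\le s\}.$$
At $y=0$, interpret $y/|y|$ as any fixed unit vector.

For fixed $y\ne0$, the pair $(\zeta(y),\nabla\zeta(y))$ is jointly Gaussian, and $\zeta(y)$ has variance $1$. Differentiating this identity in $y$ shows that $\zeta(y)$ and $\nabla\zeta(y)$ are independent. Since $\mathbf E|y|^{-2}=1/(n-3)$,
$$\mathbf E_{\xi,y}|\nabla\zeta(y)|^2=\frac{d(d+n-3)}{n-3}=\lambda.\tag{11}$$

**Its surface area.** Fix $\xi$, and let
$$\omega_\delta(x)=\sup\{|\Psi(x')-\Psi(x)|:|x'-x|<\delta+\delta^2\}.$$
If $x\in A_\delta\setminus A$, then $\Psi(x)-\omega_\delta(x)\le s<\Psi(x)$. Therefore
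$$\mathbf E_s\frac{\mathrm{vol}(A_\delta\setminus A)}\delta\le\frac1\tau\,\mathbf E_x\Big[\frac{\omega_\delta}\delta\,\mathbf 1\{-\tau\le\Psi\le\omega_\delta\}\Big].$$
As $\delta\to0$, we have $\omega_\delta/\delta\to|\nabla\Psi|$ almost everywhere. The inequality $\big|\frac y{|y|}-\frac{y'}{|y'|}\big|\le2|y-y'|/|y|$ shows that $\omega_\delta/\delta\le C(1+1/|y|)$ for $\delta\le1$, where $C$ depends on $\xi$ and $u$. This bound is integrable. Fatou's lemma and dominated convergence give
$$\mathbf E_s\Gamma(A)\le\frac1\tau\,\mathbf E_x\big[|\nabla\Psi|\,\mathbf 1\{-\tau\le\Psi\le0\}\big].$$

On the event $-\tau\le\Psi\le0$ we have $\Phi(\zeta)\le u(x_1)\le\frac12$, and so
$$|\nabla\Psi|^2=U(\Phi(\zeta))^2|\nabla\zeta|^2+u'^2\le U(u)^2|\nabla\zeta|^2+u'^2.$$
For fixed $x$, this event has probability at most $\tau$ over $\xi$, because $\Phi(\zeta(y))$ is uniform on $[0,1]$. It is also independent of $\nabla\zeta(y)$. By Jensen's inequality in $(\xi,y)$ and (11),
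$$\mathbf E_{\xi,s}\Gamma(A)\le\mathbf E_{x,\xi}\sqrt{U(u)^2|\nabla\zeta|^2+u'^2}\le B_\lambda(u)\le(1-\beta)S.$$
Markov's inequality now gives
$$\Pr[A\in\mathcal C_S]\ge\beta.\tag{12}$$

**Its distance from a fixed hypothesis.** Fix a measurable set $H$. Let $\rho(a)=\min(1,\max(0,a/\tau))$, and put
$$e(\xi)=\mathbf E_x\big[\mathbf 1_{H^c}\,\rho(-\tau-\Psi)+\mathbf 1_H\,\rho(\Psi)\big].$$
Points with $\Psi<-\tau$ lie in $A$, and points with $\Psi>0$ do not. So $e(\xi)\le\mathrm{vol}(A\triangle H)$ for every $s$.

For fixed $x$,
$$\mathbf E_\xi\,\rho(-\tau-\Psi)\ge u(x_1)-2\tau,\qquad\mathbf E_\xi\,\rho(\Psi)\ge1-u(x_1)-\tau\ge u(x_1)-2\tau.$$
Hence $\mathbf E_\xi\,e(\xi)\ge\mathbf Eu-2\tau\ge\epsilon+\tau$.

The map $\xi\mapsto\zeta$ multiplies norms by $1/\sqrt M$. The functions $\Phi$ and $\rho$ have Lipschitz constants $1/\sqrt{2\pi}$ and $1/\tau$. So $e$ is Lipschitz with constant $1/(\tau\sqrt{2\pi M})$, and Gaussian concentration gives
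$$\Pr[\mathrm{vol}(A\triangle H)\le\epsilon]\le\Pr[e(\xi)\le\mathbf Ee-\tau]\le\exp(-\pi\tau^4M).\tag{13}$$

**Counting.** Suppose a learner uses at most $m$ labels. Run it on the random target $A$, stopping it if it asks for more. By (12), it outputs a set within $\epsilon$ of $A$ with probability at least $\frac23\beta\ge\beta/2$.

Now fix its coins and the locations of its random examples, all of which are independent of $A$. It then has at most $2^m$ possible outputs. By (13) and a union bound,
$$\beta/2\le2^m\exp(-\pi\tau^4M).$$
Since $\pi/\ln2>4$ and $M\ge\binom{n+d-3}d$, the theorem follows. $\square$
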